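\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hr}{\widehat{r}}

\begin{document}

\title{\bf A short proof of the rates of sparse-penalized deep regression from dependent data under covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
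Kengne and Mossa Ockegna obtained nearly minimax rates for sparse-penalized deep neural network (SPDNN) estimators in Huber and quantile regression, with dependent observations and a shifted covariate distribution. We give a short proof of these rates. It rests on one error bound, valid for any bounded weight function, even one that takes negative values. The unweighted, reweighted, truncated and pre-training estimators are particular choices of the weight. The bound is obtained by rounding the network parameters, applying the assumed Bernstein-type inequality to one function at a time, and summing a geometric series. The only result quoted in the proof is the standard approximation theorem for H\"older functions.

\section{Introduction}

Deep neural networks (DNN) fitted with a sparsity penalty adapt to the unknown smoothness of a regression function. This was shown in \cite{OK22} for independent data, and in \cite{KFK}, \cite{KW1}, \cite{KW2} for dependent data. Under covariate shift, the covariate has law $P$ in the training sample, while the error is measured under another law $Q$. For this problem, see \cite{MPW} on kernel methods, \cite{Feng} on deep quantile regression, and \cite{WXX}, \cite{XXKW} on repeated measurements and multiple sources.

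\medskip

Kengne and Mossa Ockegna \cite{KM} join these two lines of work in the model
\begin{equation}\label{model}
Y_t=h_0(X_t)+\xi_t,\qquad t\in\mathbb{Z},
\end{equation}
where $X_t\in\R^d$ and the data satisfy a Bernstein-type inequality with effective sample size $\varphi(n)$. Their main result (Theorems 3.1, 3.3 and 4.1 there) concerns an $s$-H\"older function $h_0$ and a bounded density ratio $r=dQ/dP$. It states that the unweighted and reweighted SPDNN estimators satisfy
\begin{equation}\label{rate}
\E\|\hh-h_0\|_{2,Q}^2\lesssim \frac{(\log\varphi(n))^{\nu}}{\varphi(n)^{2s/(2s+d)}},\qquad \nu>3,
\end{equation}
and that using an estimate of $r$ only adds the rate of that estimate. The proof in \cite{KM} combines two risk decompositions, dyadic peeling, a ratio-type uniform deviation inequality from \cite{KW2} and a covering bound from \cite{KFK}. It refers to \cite{KW1} for the remaining steps, and then treats the estimators in turn. We know of no other proof.

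\medskip

The proof given here has two steps.
\begin{enumerate}
\item \textbf{One deviation inequality.} We control $Pg-P_ng-Pg^2/V$, rather than a ratio of deviation to excess risk (Lemma \ref{lem_dev}). This needs no relation between the mean and the variance of $g$. So it applies to signed weights, and it can be added over the two samples used to estimate $r$.
\item \textbf{One bound for all weights.} A pointwise inequality between $r$ and the weight $w$ then gives, for every $u\ge1$,
\[
\E\|\hh_w-h_0\|_{2,Q}^2\lesssim u\,(1+P|w|)\,\big(\lambda_n\log\varphi(n)\big)^{\frac{2s}{2s+d}}+P(r-uw)_+ ,
\]
where $\lambda_n$ is the penalty level (Theorem \ref{thm_main}). The shift appears only in the last term, and each rate follows by choosing $w$ and $u$.
\end{enumerate}
This proves Theorems 3.1, 3.3 and 4.1 of \cite{KM} for the same losses, activation functions, penalties and dependence condition. It also gives the bounds of the other three theorems of that paper, each after one amendment. The oracle inequality (Theorem 3.2) needs the curvature assumptions made in the other theorems, and Theorems 3.4 and 4.2 need a different penalty level. Section \ref{sec_ex} shows that these three statements can fail without the amendments.

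\medskip

Several ideas are borrowed. Paying for a union bound with the penalty is Barron's complexity regularization \cite{Barron}; see \cite{MM} for mixing data and \cite{CB} for penalties on a continuous parameter. Subtracting a quadratic term to obtain fast rates is the offset method, see \cite{LRS}. Counting sparse networks on a grid follows \cite{SH}, and deleting the parameters below the threshold of the penalty follows \cite{OK22}. The curvature of the two losses is well known \cite{SC}, \cite{FGZ}. Our contribution is to combine these ideas so that a single argument covers every estimator. Everything we use from them is proved below.

\medskip

Section \ref{sec_frame} describes the setting. Section \ref{sec_known} deals with known weights and Section \ref{sec_pre} with estimated weights. Examples are given in Section \ref{sec_ex}, concluding comments in Section \ref{sec_concl}, and the proofs in Section \ref{sec_proofs}.

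\section{Regression framework and deep neural networks}\label{sec_frame}

\subsection{Some notations}
The covariate takes values in a compact set $\mx\subset\R^d$, on which the sup-norms of predictors are taken. We denote by $P$ the training law of $Z_0=(X_0,Y_0)$, and also that of $X_0$. The target law $Q$ of the covariate has density $r$ with respect to $P$. We write $Pg=\int g\,dP$, $P_ng=n^{-1}\sum_{i=1}^ng(Z_i)$, $\|f\|_{2,Q}^2=Qf^2$ and $t_\pm=\max(\pm t,0)$. With $\lfloor s\rfloor$ the largest integer smaller than $s$, the H\"older ball $\mathcal{C}^s(\mx,\mk)$ consists of the functions $f$ such that
\[
\sum_{|\alpha|_1<s}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|_1=\lfloor s\rfloor}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{s-\lfloor s\rfloor}}\le\mk .
\]
The constant $C$ may change from line to line. This constant, those hidden in $\lesssim$ and $\asymp$, and the meaning of ``$n$ large'' depend only on $\mx$, the activation function and the constants in the assumptions. In particular, they do not depend on the weight $w$ or on its bound $W$.

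\subsection{Huber and quantile regression}
We observe $Z_1,\dots,Z_n$ from \eqref{model}, where $\|h_0\|_\infty\le\mk$. Predictors are bounded by a constant $F>0$, and we set $M=F+\mk$. The loss $\ell_\tau$ is one of the following, and $\mk_\ell$ is its Lipschitz constant.
\begin{itemize}
\item \textbf{Huber regression}: $\ell_\tau(t)=t^2/2$ for $|t|\le\tau$ and $\ell_\tau(t)=\tau|t|-\tau^2/2$ otherwise. Given $X_0=x$, the error $\xi_0$ is symmetric with $\E(|\xi_0|\mid X_0=x)\le C_\xi$. The parameter satisfies $\tau>6(\mk\vee F\vee C_\xi)$.
\item \textbf{Quantile regression}: $\ell_\tau(t)=t(\tau-\mathbf{1}_{\{t<0\}})$ with $\tau\in(0,1)$. The distribution function $G_x$ of $\xi_0$ given $X_0=x$ satisfies $G_x(0)=\tau$.
\end{itemize}
The conditional excess risk of a predictor $h$ is
\[
\psi_h(x)=\E\big[\ell_\tau(Y_0-h(x))-\ell_\tau(Y_0-h_0(x))\mid X_0=x\big].
\]

\subsection{Some assumptions}
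We keep the labels of \cite{KM}. Each condition below follows from the one with the same label there.
\begin{itemize}
\item[\textbf{(A1)}] The process $(Z_t)$ is stationary. There are constants $C,c_\gamma,c_A>0$ and a sequence $\varphi(n)\to\infty$ such that, for $n$ large, all $\varepsilon>0$ and all measurable $g$ with $Pg=0$, $Pg^2\le\gamma^2$ and $\|g\|_\infty\le A$,
\[
\Pr(P_ng\ge\varepsilon)\le C\exp\Big(-\frac{\varepsilon^2\varphi(n)}{c_\gamma\gamma^2+c_A\varepsilon A}\Big).
\]
\item[\textbf{(A2)}] $r\le\Gamma<\infty$.
\item[\textbf{(A3)}] $P(r^\mu)<\infty$.
\item[\textbf{(A4)}] In quantile regression, there are $\kappa,\eta_1,\tilde c>0$ such that $\kappa(|t|\wedge\eta_1)\le|G_x(t)-G_x(0)|\le\tilde c|t|$ for all $x,t$.
\item[\textbf{(A5)}] The ratio $r$ is finite on $\mx$, and $r\ge\Upsilon>0$.
\end{itemize}
Assumptions \textbf{(A1)} and \textbf{(A4)} are in force unless stated otherwise. Since $Pr=1$, we have $\Upsilon\le1\le\Gamma$.

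\subsection{Deep neural networks}
As in \cite{KM}, the activation function $\sigma$ is $C_\sigma$-Lipschitz and equals the identity on a nondegenerate segment of $[0,1]$, so that $C_\sigma\ge1$. It is either piecewise linear, with a finite and nonzero number of break points, or locally quadratic. The latter means that on some open interval it is $C^3$ with bounded derivatives and $\sigma'\sigma''$ does not vanish identically.

A network of depth $L$ is $h_\theta=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1:\R^d\to\R$, where $\theta$ lists all coefficients of the affine maps $A_j$. Let $\mh_n$ be the class of networks of depth at most $L_n\in\mathbb{N}$ and width at most $N_n\in\mathbb{N}$ with $\|\theta\|_\infty\le B_n$ and $\|h_\theta\|_\infty\le F_n$. When estimating $h_0$, we take $F_n=F$. The penalty is
\[
J_n(h_\theta)=\sum_i\pi_{\lambda_n,\tau_n}(|\theta_i|),
\]
where $\pi_{\lambda_n,\tau_n}$ is nondecreasing, vanishes at $0$ and equals $\lambda_n$ on $(\tau_n,\infty)$.

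Let $W\ge1$, possibly depending on the sample size. We call the tuning \emph{admissible for $W$} if $L_n\lesssim\log\varphi(n)$, if $N_n,B_n\ge1$ grow at most polynomially in $\varphi(n)$, and if, for some $\nu_3>2$,
\begin{equation}\label{tuning}
\lambda_n\gtrsim\frac{W(\log\varphi(n))^{\nu_3}}{\varphi(n)},\qquad
\tau_n\lesssim\frac{1}{((N_n+1)B_n)^{L_n+1}\varphi(n)} .
\end{equation}

We use the same approximation theorem as \cite{KM}, namely \cite[Theorem 3.2]{K}, which extends \cite[Theorem 1]{OK19} to compact sets. Put $\log_+=1\vee\log$.
\begin{quote}\itshape
Given $s,\mk'>0$, there are $L_0,N_0,S_0,B_0>0$ with the following property. For every $\epsilon\in(0,1]$, each $f\in\mathcal{C}^s(\mx,\mk')$ is within $\epsilon$, in sup-norm, of a network of depth at most $L_0\log_+(1/\epsilon)$ and width at most $N_0\epsilon^{-d/s}$, which has at most $S_0\epsilon^{-d/s}\log_+(1/\epsilon)$ nonzero parameters, all bounded by $B_0\epsilon^{-4(d/s+1)}$.
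\end{quote}
We say that $\mh_n$ is \emph{large enough for} $\mathcal{C}^s(\mx,\mk')$ if
\begin{equation}\label{archi}
L_n\ge\tfrac{sL_0}{2s+d}\log\varphi(n),\quad N_n\gtrsim\varphi(n)^{\frac{d}{2s+d}},\quad B_n\gtrsim\varphi(n)^{\frac{4(s+d)}{2s+d}},\quad F_n\ge\mk'+1 .
\end{equation}
All rates are expressed through
\[
\rho_n(s)=\big(\lambda_n\log\varphi(n)\big)^{\frac{2s}{2s+d}} .
\]
Whenever this quantity appears, we assume that $\rho_n(s)\le1$. Otherwise the $L_2$ bounds for $h_0$ are trivial, since the error is at most $M^2$. For every $\nu>3$,
\begin{equation}\label{explicit}
\lambda_n\asymp\frac{W(\log\varphi(n))^{\nu-1}}{\varphi(n)}\quad\text{satisfies \eqref{tuning} and gives}\quad
\rho_n(s)\lesssim\frac{W(\log\varphi(n))^{\nu}}{\varphi(n)^{\frac{2s}{2s+d}}} .
\end{equation}

\begin{remark}
These definitions make explicit three conventions used in the proofs of the rate theorems of \cite{KM}. The polynomial bounds on $N_n$ and $B_n$ come from its oracle inequality. The constant in $L_n\asymp\log\varphi(n)$ must allow $\mh_n$ to contain the approximating network, and the one in \eqref{archi} is the one used there. Finally, \eqref{rate} refers to the level $\lambda_n$ in \eqref{explicit} with $W=1$, that is, to $\nu_4=1$ and $\nu=\nu_3+1$ in the notation of \cite{KM}.
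\end{remark}

\section{Unweighted and reweighted SPDNN estimators}\label{sec_known}
For a measurable weight $w:\mx\to\R$, which may depend on $n$, define
\begin{equation}\label{est}
\hh_w\in\argmin_{h\in\mh_n}\Big\{\frac1n\sum_{i=1}^nw(X_i)\,\ell_\tau\big(Y_i-h(X_i)\big)+J_n(h)\Big\}.
\end{equation}
As usual, minimizers are assumed to exist and to be measurable. The unweighted, reweighted and truncated estimators of \cite{KM} correspond to $w=1$, $w=r$ and $w=r\wedge\eta$.

\subsection{Some preliminary results}
The first lemma is the only place where the two losses are distinguished.

\begin{lemma}\label{lem_curv}
There are $a,b>0$ such that $a(h-h_0)^2\le\psi_h\le b(h-h_0)^2$ on $\mx$ whenever $\|h\|_\infty\le F$.
\end{lemma}

The second lemma says that a network with a small penalty is close to a member of a short list.

\begin{lemma}\label{lem_round}
For an admissible tuning and $n$ large, there are sets $\mg_0,\mg_1,\ldots\subset\mh_n$ with $|\mg_k|\le\exp(Ck\log^2\varphi(n))$ and the following property. Each $h\in\mh_n$ is within $C/\varphi(n)$, in sup-norm, of an element of $\mg_k$ for some $k\le J_n(h)/\lambda_n$.
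\end{lemma}

The third lemma is the only use of \textbf{(A1)}. Its constants, like those of Lemma \ref{lem_round}, do not depend on $F_n$.

\begin{lemma}\label{lem_dev}
Let the tuning be admissible for $V$. Let $(g_h)_{h\in\mh_n}$ be measurable functions with $\|g_h\|_\infty\le V$ and $\|g_h-g_{h'}\|_\infty\le V\|h-h'\|_\infty$. For $n$ large, there is a random variable $R\ge0$ with $\E R\le CV/\varphi(n)$ such that
\[
Pg_h-\frac{Pg_h^2}{V}\le P_ng_h+\frac12J_n(h)+R\qquad\text{for all }h\in\mh_n .
\]
\end{lemma}

\subsection{$L_2(Q)$ error bounds}

\begin{theorem}\label{thm_main}
Let $w$ be deterministic with $|w|\le W$, let the tuning be admissible for $W$, and let $n$ be large.
\begin{enumerate}
\item We have
\begin{equation}\label{oracle}
\E\Big[P\big((2w-|w|)\psi_{\hh_w}\big)+J_n(\hh_w)\Big]\le2\inf_{h\in\mh_n}\big\{P(w\psi_h)+J_n(h)\big\}+\frac{CW}{\varphi(n)} .
\end{equation}
\item If $h_0\in\mathcal{C}^s(\mx,\mk)$ and $\mh_n$ is large enough for this ball, then for every $u\ge1$,
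\begin{equation}\label{master}
\E\Big[\|\hh_w-h_0\|_{2,Q}^2+J_n(\hh_w)\Big]\le C\Big\{u\,(1+P|w|)\,\rho_n(s)+P(r-uw)_+\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

For $w\ge0$ we have $2w-|w|=w$, and $P(w\psi_h)$ is the weighted excess risk of $h$. So \eqref{oracle} with $w=r$ and $W=\Gamma$ contains the oracle inequality of \cite[Theorem 3.2]{KM}, with the same leading constant and remainder. The bound $\Gamma$ may grow with $n$, since the conditions imposed there imply \eqref{tuning}.

\begin{corollary}\label{cor}
Let $h_0\in\mathcal{C}^s(\mx,\mk)$, and let $\mh_n$ be large enough for this ball.
\begin{enumerate}
\item Under \textbf{(A2)} with $\Gamma$ fixed, and with a tuning admissible for $1$,
\[
\E\|\hh_1-h_0\|_{2,Q}^2\lesssim\rho_n(s)\qquad\text{and}\qquad\E\|\hh_r-h_0\|_{2,Q}^2\lesssim\rho_n(s).
\]
\item Under \textbf{(A3)} with $\mu=1+\delta>1$, and with a tuning admissible for $1$,
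\[
\E\|\hh_1-h_0\|_{2,Q}^2\lesssim\rho_n(s)^{\delta/(1+\delta)} .
\]
\item Under \textbf{(A3)} with $\mu=1+\delta>1$, and with a tuning admissible for $\eta\ge1$,
\[
\E\|\hh_{r\wedge\eta}-h_0\|_{2,Q}^2\lesssim\rho_n(s)+\eta^{-\delta}.
\]
\end{enumerate}
\end{corollary}

Choose $\lambda_n$ as in \eqref{explicit}. Then item 1 gives \eqref{rate} for both estimators, and item 2 with $\delta=1$ gives the bound $(\log\varphi(n))^{\nu/2}\varphi(n)^{-s/(2s+d)}$. These are Theorems 3.1 and 3.3 of \cite{KM}. Item 3, with $W=\eta\asymp\varphi(n)^{\frac{2s}{(1+\delta)(2s+d)}}$, gives the bound of its Theorem 3.4,
\begin{equation}\label{rate_trunc}
\E\|\hh_{r\wedge\eta}-h_0\|_{2,Q}^2\lesssim(\log\varphi(n))^\nu\,\varphi(n)^{-\frac{\delta}{1+\delta}\cdot\frac{2s}{2s+d}} .
\end{equation}
The level printed in that theorem is $\lambda_n\asymp(\log\varphi(n))^{\nu-1}\varphi(n)^{-d/(2s+d)}$. Item 3 gives \eqref{rate_trunc} for this level too when $2s\delta\le d$. When $2s\delta>d$, this level is too large, see Section \ref{sec_ex}.

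\section{Pre-training reweighted SPDNN estimators}\label{sec_pre}

\subsection{The estimators}
Suppose now that $r$ is unknown. Two unlabeled samples of size $m$ are available, with marginal laws $P$ and $Q$ and empirical measures $P_m$ and $Q_m$. Each satisfies \textbf{(A1)}, and the pair is independent of the training sample. The index $m$ always refers to the class and the tuning of this first step. For $\eta\in(0,\infty]$, the penalized least squares estimator of $r$ is
\begin{equation}\label{est_r}
\hr=\widehat v\wedge\eta,\qquad
\widehat v\in\argmin_{v\in\mh_m}\Big\{\tfrac12P_m(v\wedge\eta)^2-Q_m(v\wedge\eta)+J_m(v)\Big\}.
\end{equation}
The value $\eta=\infty$ means no truncation. The pre-training estimator of $h_0$ is $\hh_{\hr}$. Nothing in \eqref{est_r} forces $\hr\ge0$, which is why Theorem \ref{thm_main} allows signed weights.

\subsection{Error bounds}

\begin{theorem}\label{thm_pre}
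Assume \textbf{(A5)}. Let $r\in\mathcal{C}^{s_1}(\mx,\Gamma)$ and $h_0\in\mathcal{C}^{s_2}(\mx,\mk)$, and let $\mh_m$ and $\mh_n$ be large enough for these respective balls. Let $\Gamma\le\eta\le\infty$, and let both tunings be admissible for $W=F_m$, which may grow with $m$. Then, for $m$ and $n$ large,
\[
\E\Big[\|\hh_{\hr}-h_0\|_{2,Q}^2+J_n(\hh_{\hr})\Big]\le C\big\{\rho_m(s_1)+\rho_n(s_2)\big\}.
\]
In particular, for any $\nu_1,\nu_2>3$, the corresponding levels \eqref{explicit} give
\begin{equation}\label{rate_pre}
\E\|\hh_{\hr}-h_0\|_{2,Q}^2\lesssim F_m\Bigg(\frac{(\log\varphi(m))^{\nu_1}}{\varphi(m)^{\frac{2s_1}{2s_1+d}}}+\frac{(\log\varphi(n))^{\nu_2}}{\varphi(n)^{\frac{2s_2}{2s_2+d}}}\Bigg).
\end{equation}
\end{theorem}

With $\eta=\infty$ and $F_m$ constant, \eqref{rate_pre} is Theorem 4.1 of \cite{KM}.

\begin{remark}
Theorem 4.2 of \cite{KM} takes $\eta=\eta_m\asymp\varphi(m)^{\frac{2s_1}{(1+\delta)(2s_1+d)}}$ and $F_m=\eta_m+1$, for which \eqref{rate_pre} is exactly the bound stated there. That theorem assumes \textbf{(A5)} and $r\wedge\eta_m\in\mathcal{C}^{s_1}(\mx,\eta_m)$. These conditions imply ours. Indeed, the sets $\{r<\eta_m\}$ are then open in $\mx$, and they cover $\mx$ because $r$ is finite. By compactness, $r=r\wedge\eta_{m_0}\in\mathcal{C}^{s_1}(\mx,\eta_{m_0})$ for some $m_0$. Hence that bound holds with the levels \eqref{explicit}, with a constant that depends on $r$ through $\Upsilon$ and $\Gamma=\eta_{m_0}$.
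\end{remark}

\section{Some applications and examples}\label{sec_ex}
For i.i.d.\ data, \textbf{(A1)} is Bernstein's inequality with $\varphi(n)=n$. Mixing processes for which $\varphi(n)$ equals $n$ up to a power of $\log n$ are discussed in \cite{Hang} and \cite[Section 5]{KM}. In these cases \eqref{rate} is the minimax rate of \cite{Stone} up to logarithms.

The next two examples justify the amendments mentioned in the introduction. They are not used in the proofs. In both, the data are i.i.d., $X_0$ is uniform on $[0,1]^d$ and independent of $\xi_0$, the activation is the ReLU, and the loss is the quantile loss with $\tau=1/2$.

\begin{enumerate}
\item \textbf{The oracle inequality needs curvature.} Theorem 3.2 of \cite{KM} is stated without \textbf{(A4)}, although its proof invokes a proposition that assumes it. Take $d=1$, $h_0=0$, $r(x)=x+1/2$, $F=L_n=1$, $N_n=B_n=n$ and $\lambda_n=(\log n)^3/n$. Let $\xi_0$ have density $|t|$ on $[-1,1]$, so that $\psi_h=|h|^3/6$. The oracle inequality with $h=0$ would give $\E P(r\psi_{\hh_r})\lesssim1/n$.

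Let $g_h(x,y)=r(x)(|y-h(x)|-|y|)/2$. Cut $[0,1]$ into $S=\lceil\sqrt n\rceil$ equal intervals, with tent functions $\Lambda_j$ of height one. Put $\Sigma_j=\sum_ir(X_i)\Lambda_j(X_i)\sgn\xi_i$, $\alpha=n^{-1/5}$ and $h=\alpha\sum_j\sgn(\Sigma_j)\Lambda_j$. For large $n$, this is an element of $\mh_n$ with at most $9S$ nonzero parameters. H\"older's inequality gives $\E|\Sigma_j|\ge(\E\Sigma_j^2)^{3/2}(\E\Sigma_j^4)^{-1/2}\gtrsim\sqrt{n/S}$. Also, $|y-t|-|y|\le-t\sgn y+2\alpha\mathbf{1}_{\{|y|\le\alpha\}}$ for $|t|\le\alpha$. Comparing $\hh_r$ with $h$, we get, for some $c,c'>0$ and $n$ large,
\[
\E\big[P_ng_{\hh_r}+J_n(\hh_r)\big]\le-c\alpha\sqrt{S/n}+\alpha^3+9S\lambda_n\le-c'n^{-9/20}.
\]
By Lemma \ref{lem_dev}, which does not use \textbf{(A4)}, the left side is at least $-C\,\E P\hh_r^2-C/n$. So $\E P\hh_r^2\gtrsim n^{-9/20}$, and Jensen's inequality gives $\E P(r\psi_{\hh_r})\gtrsim n^{-27/40}$, which is not $O(1/n)$.

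\item \textbf{A larger penalty level gives a slower rate.} Take $r=1$, Gaussian errors, a class $\mh_n$ as in Corollary \ref{cor}, and $\lambda_n\asymp(\log n)^{\nu_3}n^{-\nu_4}$ with $0<\nu_4<1$. Let $e_n^2$ be the supremum of $\E\|\hh_1-h_0\|_{2,Q}^2$ over $h_0\in\mathcal{C}^s(\mx,\mk)$. By \eqref{master} and Markov's inequality, for each such $h_0$ there is a sample on which $\|\hh_1-h_0\|_{2,Q}\le2e_n$ and $J_n(\hh_1)\le C\rho_n(s)$. By Lemma \ref{lem_round}, the H\"older ball is therefore covered by $\exp(C\rho_n(s)\lambda_n^{-1}\log^2n)$ balls of $L_2$-radius $2e_n+C/n$. Its $L_2$ metric entropy at a small radius $\epsilon$ is at least $c\epsilon^{-d/s}$, by the classical construction with disjoint bumps (see \cite[Section 2.6]{Tsy}). Hence $e_n^2\gtrsim n^{-2s\nu_4/(2s+d)}$ up to logarithms.

So $\nu_4=1$ is necessary for \eqref{rate} to hold over the H\"older ball. With the value $\nu_4=d/(2s+d)$ printed in \cite[Theorem 3.4]{KM}, the bound \eqref{rate_trunc} cannot hold uniformly over the ball when $2s\delta>d$. The same argument applies to the levels printed in \cite[Theorem 4.2]{KM}. Take $2s_1\delta\le d<2s_2\delta$ and $m$ such that $\eta_m\asymp n^{\frac{2s_2}{(1+\delta)(2s_2+d)}}$. Then $\rho_m(s_1)\lesssim\rho_n(s_2)$, and Theorem \ref{thm_pre} replaces \eqref{master}.
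\end{enumerate}

\section{Conclusion and outlook}\label{sec_concl}
The rates of \cite{KM} follow from one deviation inequality and one pointwise comparison between the weight and the density ratio. The loss enters only through its Lipschitz constant and Lemma \ref{lem_curv}, and smoothness only through the approximation theorem. Other Lipschitz losses with quadratic conditional excess risk, and other classes with sparse network approximations, can therefore be treated in the same way. For a ratio that is both unknown and unbounded, \eqref{master} shows what is required of the first step: bounds on $\E P|\hr|$ and on the one-sided error $\E P(r-u\hr)_+$.

\section{Proofs of the main results}\label{sec_proofs}
Throughout this section, $\varphi=\varphi(n)$.

\subsection{Proof of Lemma \ref{lem_curv}}
By Fubini's theorem, $\psi_h(x)=\int_0^{h(x)-h_0(x)}q_x(t)\,dt$, where $q_x(t)=-\E[\ell_\tau'(\xi_0-t)\mid X_0=x]$ for almost every $t$. It is enough to bound $q_x(t)/t$ above and below by positive constants for $0<|t|\le M$.

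For the quantile loss, $q_x(t)=G_x(t)-G_x(0)$. By \textbf{(A4)}, $\kappa(1\wedge\eta_1/M)\le q_x(t)/t\le\tilde c$.

For the Huber loss, $q_x(0)=0$ by symmetry, so $q_x(t)=\int_0^t\Pr(|\xi_0-z|\le\tau\mid X_0=x)\,dz$. By Markov's inequality, the integrand is at least $1-(C_\xi+M)/\tau\ge1/2$. Hence $1/2\le q_x(t)/t\le1$. \qed

\subsection{Proof of Lemma \ref{lem_round}}
Write $N=N_n$, $B=B_n$, $D=L_n+1$ and $T=(N+1)B$. Let $\theta$ and $\theta'$ have the same architecture, with $|\theta_i'|\le|\theta_i|$ for all $i$. We claim that
\begin{equation}\label{lip}
\|h_\theta-h_{\theta'}\|_\infty\le CD^2\Big(\frac T2+\frac{C_\sigma\|\theta\|_2}{\sqrt D}\Big)^D\|\theta-\theta'\|_\infty .
\end{equation}
Let $\theta^{(j)}$ be the block of coefficients of $A_j$, empty if there is no such layer. It has at most $d(N+1)^2$ entries. Put $\omega_j=T/2+C_\sigma\|\theta^{(j)}\|_2$, so that $\omega_j\ge(N+1)/2\ge\sqrt N$. Starting from $z_0=z_0'=x\in\mx$, the outputs $z_j,z_j'$ of the successive layers satisfy
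\begin{align*}
\|z_j\|_2&\le\omega_j\big(\|z_{j-1}\|_2+1+|\sigma(0)|\big),\\
\|z_j-z_j'\|_2&\le\omega_j\big(\|z_{j-1}-z_{j-1}'\|_2+C(1+\|z_{j-1}\|_2)\|\theta-\theta'\|_\infty\big).
\end{align*}
The first line gives $1+\|z_j\|_2\le CD\,\omega_1\cdots\omega_j$. The second then gives $\|h_\theta-h_{\theta'}\|_\infty\le CD^2\omega_1\cdots\omega_D\|\theta-\theta'\|_\infty$. Since $\sum_j\|\theta^{(j)}\|_2\le\sqrt D\|\theta\|_2$, the arithmetic-geometric mean inequality yields \eqref{lip}.

Now let $h_\theta\in\mh_n$ have exactly $k$ parameters of modulus greater than $\tau_n$, so that $k\le J_n(h_\theta)/\lambda_n$.

\emph{Pruning.} We have $\|\theta\|_2\le B\sqrt k+\tau_n\sqrt{dD}(N+1)$. If $k\le D(N+1)^2/(8C_\sigma)^2$, the bracket in \eqref{lip} is at most $3T/4$ for large $n$. We then set all the other parameters to zero, which moves the network by at most $CD^2(3T/4)^D\tau_n\le C/\varphi$. If $k$ is larger, $\theta$ has at most $dD(N+1)^2\le Ck$ entries altogether, and we leave it unchanged. In both cases at most $Ck$ nonzero parameters remain.

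\emph{Rounding.} Since $\|\theta\|_2\le\sqrt{dD}\,T$, the factor in front of $\|\theta-\theta'\|_\infty$ in \eqref{lip} is at most $e^{C_1\log^2\varphi}$ for a constant $C_1$. Rounding the remaining parameters toward zero, to multiples of $e^{-C_1\log^2\varphi}/\varphi$, moves the network by at most $1/\varphi$.

\emph{Counting.} Describe each nonzero parameter of the result by its value, its position and the depth of the network. There are at most $e^{C\log^2\varphi}$ such descriptions. The list of them has length at most $Ck$ and determines the function, the empty list giving $0$. So at most $e^{Ck\log^2\varphi}$ functions arise for a given $k$. For each of them, put in $\mg_k$ one network of $\mh_n$ from which it arises. The triangle inequality concludes the proof. \qed

\subsection{Proof of Lemma \ref{lem_dev}}
Let $U_h=Pg_h-P_ng_h-Pg_h^2/V$ and $c=c_\gamma+2c_A$. For $t>0$, apply \textbf{(A1)} to $Pg_h-g_h$ with $A=2V$, $\gamma^2=Pg_h^2$ and $\varepsilon=t+\gamma^2/V$. Since $\gamma^2\le V\varepsilon$ and $\varepsilon\ge t$, we get $\Pr(U_h\ge t)\le Ce^{-t\varphi/(cV)}$. By integration,
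\[
\E(U_h-t)_+\le\frac{CV}{\varphi}\,e^{-t\varphi/(cV)},\qquad t\ge0 .
\]
Moreover, $|U_h-U_{h'}|\le4V\|h-h'\|_\infty$. So Lemma \ref{lem_round} gives, for all $h\in\mh_n$,
\[
U_h-\frac12J_n(h)\le R:=\frac{CV}{\varphi}+\sum_{k\ge0}\sum_{h'\in\mg_k}\Big(U_{h'}-\frac{k\lambda_n}{2}\Big)_+ .
\]
Taking expectations,
\[
\E R\le\frac{CV}{\varphi}\sum_{k\ge0}\exp\Big\{k\Big(C\log^2\varphi-\frac{\lambda_n\varphi}{2cV}\Big)\Big\}.
\]
By \eqref{tuning}, the ratio of this geometric series is at most $1/2$ for large $n$. \qed

\subsection{Proof of Theorem \ref{thm_main}}
\subsubsection*{1. The oracle inequality}
Write $\hh=\hh_w$ and $g_h(x,y)=w(x)\{\ell_\tau(y-h(x))-\ell_\tau(y-h_0(x))\}$. Then $\hh$ minimizes $P_ng_h+J_n(h)$, and $Pg_h=P(w\psi_h)$. By Lemma \ref{lem_curv},
\[
Pg_h^2\le\mk_\ell^2W\,P\big(|w|(h-h_0)^2\big)\le\frac{\mk_\ell^2W}{a}P(|w|\psi_h).
\]
Apply Lemma \ref{lem_dev} with $V=W\max\{1,\mk_\ell,\mk_\ell M,2\mk_\ell^2/a\}$. For every $h\in\mh_n$, it gives
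\[
P(w\psi_{\hh})-\tfrac12P(|w|\psi_{\hh})+\tfrac12J_n(\hh)\le P_ng_{\hh}+J_n(\hh)+R\le P_ng_h+J_n(h)+R .
\]
Taking expectations and multiplying by $2$ proves \eqref{oracle}.

\subsubsection*{2. The $L_2(Q)$ bound}
Apply the approximation theorem to $h_0$ with $\epsilon^2=\rho_n(s)$. By \eqref{tuning}, $\epsilon\,\varphi^{s/(2s+d)}\to\infty$. Hence, by \eqref{archi}, the approximating network $h^*$ belongs to $\mh_n$ for large $n$. Its penalty is at most $C\lambda_n\epsilon^{-d/s}\log\varphi=C\rho_n(s)$. Since also $W/\varphi\lesssim\lambda_n\le\rho_n(s)$,
\begin{equation}\label{approx}
\|h^*-h_0\|_\infty^2+J_n(h^*)+\frac W\varphi\le C\rho_n(s).
\end{equation}
By Lemma \ref{lem_curv}, the right side of \eqref{oracle} is therefore at most $C(1+P|w|)\rho_n(s)$.

To pass from $w$ to $r$, note that $r\le uw+(r-uw)_+$, and that $uw_-\le(r-uw)_+$ because $r\ge0$. Since $2w-|w|=w-2w_-$, this gives the pointwise inequality
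\[
r\le u(2w-|w|)+3(r-uw)_+ .
\]
Multiply it by $\psi_{\hh}$, which lies between $a(\hh-h_0)^2$ and $bM^2$, and integrate:
\[
a\|\hh-h_0\|_{2,Q}^2\le P(r\psi_{\hh})\le u\,P\big((2w-|w|)\psi_{\hh}\big)+3bM^2P(r-uw)_+ .
\]
Add $J_n(\hh)\le uJ_n(\hh)$, take expectations and use \eqref{oracle}. This proves \eqref{master}. \qed

\subsection{Proof of Corollary \ref{cor}}
In every case $P|w|\le1$. For item 1, take $(w,u)=(1,\Gamma)$ and $(w,u)=(r,1)$ in \eqref{master}, so that the last term vanishes. Under \textbf{(A3)}, we have $P(r-t)_+\le t^{-\delta}P(r^{1+\delta})$ for $t>0$. Item 2 follows with $(w,u)=(1,\rho_n(s)^{-1/(1+\delta)})$, and item 3 with $(w,u)=(r\wedge\eta,1)$. \qed

\subsection{Proof of Theorem \ref{thm_pre}}
Let $H$ be the Huber function with parameter $1$. It is $1$-Lipschitz and satisfies
\[
\tfrac12|t|(|t|\wedge1)\le H(t)\le\tfrac12t^2,\qquad|t|\le H(t)+\tfrac12 .
\]
For $v\in\mh_m$, put $\Delta_v=(v\wedge\eta)-r$, $g_v=H(\Delta_v)+r\Delta_v$ and $\tilde g_v=-\Delta_v$. Since $|\Delta_v|\le2W$, we have $\Delta_v^2\le4WH(\Delta_v)$. With $V=8W((1+\Gamma)^2+\Gamma)$, it follows from $dQ=r\,dP$ that
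\[
Pg_v+Q\tilde g_v=PH(\Delta_v),\qquad Pg_v^2+Q\tilde g_v^2\le\tfrac V2\,PH(\Delta_v).
\]
Apply Lemma \ref{lem_dev} to $(g_v)$ on the first unlabeled sample and to $(\tilde g_v)$ on the second, and add the two inequalities. For all $v\in\mh_m$,
\[
\tfrac12PH(\Delta_v)\le\Big\{P_m\big(\tfrac12\Delta_v^2+r\Delta_v\big)-Q_m\Delta_v+J_m(v)\Big\}+R,\qquad\E R\le\frac{CW}{\varphi(m)} .
\]
The expression in braces differs from the criterion in \eqref{est_r} by a term free of $v$, so $\widehat v$ minimizes it. For fixed $v$, its expectation is $\frac12P\Delta_v^2+J_m(v)$, and $|\Delta_v|\le|v-r|$ because $r\le\eta$. Choose $v$ as in \eqref{approx}, with $(r,m,s_1)$ in place of $(h_0,n,s)$. This yields
\begin{equation}\label{ratio}
\E\,PH(\hr-r)\le C\rho_m(s_1).
\end{equation}
Next, $P|\hr|\le\frac32+PH(\hr-r)$. At any point where $r>2\hr$, the number $t=r-\hr$ exceeds $\Upsilon/2$, so that $r-2\hr\le2t\le8H(t)/\Upsilon$. Hence \eqref{ratio} gives
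\[
\E P|\hr|\le C,\qquad\E P(r-2\hr)_+\le C\rho_m(s_1).
\]
Finally, $|\hr|\le W$ and $\hr$ is independent of the training sample. Apply \eqref{master} conditionally on the unlabeled samples, with $w=\hr$ and $u=2$, and take expectations. This proves the first bound, and \eqref{rate_pre} follows from \eqref{explicit}. \qed

\end{document}
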